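# THE RIP PHASE TRANSITION CANNOT BE PUSHED TO THE STRONG PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sufficient conditions based on the asymmetric restricted isometry property (ARIP) have been refined repeatedly in the hope of reaching the strong phase transition of $\ell^1$-minimization for $n\times N$ Gaussian matrices. We prove that they cannot reach it. There is an absolute constant $\varepsilon_0>0$ such that, at every ratio $\delta=\lim n/N\in(0,1)$, no ARIP condition that is sufficient for matrices of every size certifies more than a fraction $1-\varepsilon_0$ of the sparsity actually recovered. The condition may use the exact constants of all support sizes. For small $\delta$, certifying sparsity $k$ requires $n>6k\log(1/\delta)$, whereas the Donoho–Tanner constant is $2e\approx5.44$. For small $\delta$ and support sizes proportional to $n$, a gap above $2e$ persists for every noise-tolerant decoder that uses $o(n)$ matrix-vector products.

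## 1. INTRODUCTION

Compressed sensing has two main kinds of guarantee for recovering all $k$-sparse vectors from Gaussian measurements. The polytope analysis of Donoho and Tanner [14, 15] gives good constants but is tied to one decoder. The restricted isometry property (RIP) of Candès and Tao [9] applies to many decoders and matrices but gives worse constants.

Blanchard and Thompson [5] set out to close this gap. They treated lower and upper constants separately and chose the support sizes freely. At $n/N=1/2$ this certified recovery from $198k$ measurements, against about $11k$ for the polytope analysis. Whether further refinement could remove the remaining gap was left open.

We show that it cannot. Section 2 treats $\ell^1$-minimization at every undersampling ratio. Section 3 shows that, at small ratios, passing to another fast iterative decoder does not close the gap either.

### 1.1 Sparse Recovery and the Asymmetric RIP

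Let $A$ have $N$ columns. We say that $A$ has *strong equivalence at $k$* if every $k$-sparse $x$ is the unique solution of
$$\min_z\|z\|_1\quad\text{subject to}\quad Az=Ax .$$
By the null space property [17, Ch. 4], this holds exactly when $\|h_T\|_1<\|h_{T^c}\|_1$ for all nonzero $h\in\ker A$ and all $|T|\le k$. Let $k_1(A)$ be the largest such $k$. Unmarked norms are Euclidean, and $P_h^\perp$ is the projection onto the orthogonal complement of $h$.

**Definition 1.1** (ARIP constants [3]). *For a support size $s$, let $\lambda_s^-(A)$ and $\lambda_s^+(A)$ be the minimum and maximum of $\|Av\|^2$ over unit $s$-sparse vectors $v$. The ARIP constants are $L=(1-\lambda_s^-)_+$ and $U=(\lambda_s^+-1)_+$.*

**Definition 1.2** (Domination). *A matrix $\tilde A$ with $N$ columns and any number of rows is dominated by $A$ at $s$ if*
$$\lambda_s^-(A)\le\lambda_s^-(\tilde A)\le\lambda_s^+(\tilde A)\le\lambda_s^+(A).$$
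*We write $\tilde A\preceq A$ if this holds for all $1\le s\le N$.*

### 1.2 Earlier RIP Conditions and Counterexamples

Foucart and Lai [16] and Blanchard, Cartis and Tanner [3] introduced asymmetric conditions. The role of the support size was studied in [4], and [5] combined these ideas with the shifting inequality of Cai, Wang and Xu [7]. For small $\delta$, Bah and Tanner [1] derived the guarantee $n\ge37k\log(1/\delta)$ from [16].

Cai and Zhang [8] proved that, for $t\ge4/3$, it suffices for the symmetric constant of support size $tk$ to be less than $\sqrt{1-1/t}$. Their examples, and the earlier ones of Davies and Gribonval [10], show that this bound is sharp. They concern one constant at one support size, so they leave room for better conditions that use several.

Gaps between the RIP and recovery are known for specially constructed matrices [6], and for variants of the RIP and heavy-tailed ensembles [12]. We know of no earlier result limiting all ARIP conditions on the Gaussian ensemble.

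### 1.3 The RIP Phase Transition

A *Gaussian matrix* is $n\times N$ with independent $\mathcal N(0,1/n)$ entries. We let $n\to\infty$ with $n/N\to\delta\in(0,1)$, and "whp" means with probability tending to one.

**Definition 1.3** (Certified sparsity). *Let $k_{\rm rip}(A)$ be the largest $k$ such that every $\tilde A\preceq A$ has strong equivalence at $k$. The strong phase transition $\rho_S(\delta)$ is the supremum of those $\rho$ for which $k_1(A)\ge\rho n$ whp. The RIP phase transition $\rho_S^{\rm rip}(\delta)$ is defined in the same way from $k_{\rm rip}$.*

*Remark 1.4.* An ARIP condition imposes upper bounds on ARIP constants, possibly after rescaling. If $A$ satisfies it, so does every $\tilde A\preceq A$. Hence no sufficient ARIP condition certifies more than $k_{\rm rip}(A)$, however many support sizes it uses and however accurately the constants are known. As in the results of Sec. 1.2, sufficiency is understood to hold regardless of the number of rows.

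Put $\phi(\lambda)=\lambda-1-\log\lambda$, with $\phi(0)=\infty$. We use two known results.

**Theorem 1.5.** *Let $A$ be Gaussian.*

(a) (Donoho [14]; Donoho and Tanner [15]) *There is a positive function $\rho_{DT}$ with $\rho_S\ge\rho_{DT}$ and $\rho_{DT}(\delta)\sim1/(2e\log(1/\delta))$ as $\delta\to0$.*

(b) (The small-$\delta$ limit of the bounds in [3]) *Fix $a,\varepsilon>0$. If $\delta$ is small enough and $2s\log(1/\delta)\le an$, then $\phi(\lambda_s^\pm(A))\le a+\varepsilon$ whp.*

## 2. NO ARIP CONDITION REACHES STRONG EQUIVALENCE

**Theorem 2.1.** *There are absolute constants $\varepsilon_0,\delta_0>0$ such that the following hold for Gaussian $A$.*

(a) *For every $\delta\in(0,1)$, whp $k_{\rm rip}(A)\le(1-\varepsilon_0)k_1(A)$. In particular $\rho_S^{\rm rip}(\delta)\le(1-\varepsilon_0)\rho_S(\delta)$.*

(b) *For $\delta<\delta_0$, whp $k_{\rm rip}(A)<n/(6\log(1/\delta))$.*

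Two mechanisms are involved. When $\delta$ is bounded below, we use the fact that ARIP constants cannot detect whether the large entries of a null vector are equal in size.

**Lemma 2.2** (Flattening). *Suppose $0\ne h\in\ker A$, $|T|=k$ and $\|h_T\|_1\ge\|h_{T^c}\|_1$. Put $\theta=\|h_T\|_1/(\sqrt k\|h_T\|)$. Then $k_{\rm rip}(A)<\frac{1+\theta}2k$.*

*Proof.* Normalize $\|h_T\|=1$. For each of the $k$ cyclic shifts $\pi$ of $T$, define
$$(\Phi_\pi v)_i=\sqrt k\,h_iv_{\pi(i)}\quad(i\in T),\qquad(\Phi_\pi v)_i=v_i\quad(i\notin T).$$
Stack the matrices $k^{-1/2}A\Phi_\pi$ to form $\tilde A$. Then $\|\tilde Av\|^2$ is the average of $\|A\Phi_\pi v\|^2$. Each $\Phi_\pi v$ is at least as sparse as $v$, and the average of $\|\Phi_\pi v\|^2$ is $\|v\|^2$. Thus $\tilde A\preceq A$.

Let $\tilde h$ equal $k^{-1/2}$ on $T$ and $h$ elsewhere. Then $\Phi_\pi\tilde h=h$ for all $\pi$, so $\tilde A\tilde h=0$. Since $\|\tilde h\|_1\le(1+\theta)\sqrt k$, any $\lceil\frac{1+\theta}2k\rceil$ coordinates of $T$ carry at least half of $\|\tilde h\|_1$. The null space property fails at that order. $\square$

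**Lemma 2.3.** *For each $\delta_0\in(0,1)$ there is $\theta_0<1$ such that, for every $\delta\in[\delta_0,1)$, whp the hypotheses of Lem. 2.2 hold with $k=k_1(A)+1$ and $\theta\le\theta_0$.*

*Proof.* Appending columns cannot increase $k_1$. So by Thm. 1.5(a), whp $k\ge\rho_0n$ for some $\rho_0=\rho_0(\delta_0)>0$. Also $\|A\|\le K:=2+\delta_0^{-1/2}$ whp.

The sum of the $k$ largest moduli of $h$ is a convex function. On the polytope $\{Ah=0,\ \|h\|_1\le1\}$ its maximum is at least $1/2$ and is attained at a vertex $h$. A vertex has at most $n+1$ nonzero entries. Otherwise its support would carry a nonzero null vector orthogonal to $\operatorname{sign}h$, and $h$ could be moved in both directions along it. Almost surely, then, $h$ has exactly $n+1$ nonzero entries.

Let $T$ index the $k$ largest entries and $R$ the other nonzero ones, and put $f=\operatorname{sign}(h_T)/\sqrt k$. There are at most $4^N$ possible pairs $(f,R)$. For each fixed pair, $[Af,\,A_R]$ is Gaussian with $n+2-k$ columns. A fixed unit vector has image of norm at most $2\epsilon$ with probability at most $(2\sqrt e\,\epsilon)^n$. Using an $(\epsilon/K)$-net, the probability that $\|A\|\le K$ and this matrix has a singular value below $\epsilon$ is at most
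$$(3K/\epsilon)^{n+2-k}(2\sqrt e\,\epsilon)^n\le(10K)^n\epsilon^{k-2}.$$
For small $\epsilon=\epsilon(\delta_0)$, a union bound excludes this for all pairs with $k\ge\rho_0n$.

Normalize $\|h_T\|=1$. Then $\langle h_T,f\rangle=\theta$, and $Ah=0$ gives
$$\epsilon\theta\le\|A(\theta f+h_R)\|=\|A(h_T-\theta f)\|\le K\sqrt{1-\theta^2}.$$
Take $\theta_0=K/\sqrt{K^2+\epsilon^2}$. $\square$

This gain degenerates as $\delta\to0$. There we construct a dominated matrix directly, which requires *lower* bounds on the Gaussian constants. For fixed support size, the limit of $\lambda_s^+$ was recently expressed through $\phi$ by Dong, Jiang, Pham and Yao [13].

**Lemma 2.4.** *Fix $\varepsilon>0$ and let $\delta$ be small enough in terms of $\varepsilon$. For every $\eta>0$, whp:*

(a) *$\phi(\lambda_s^\pm(A))\ge2(1-\varepsilon)\frac sn\log(1/\delta)$ for all $\eta n\le s\le60n$;*

(b) *both $1-\lambda_s^-(A)$ and $\lambda_s^+(A)-1$ are at least $n^{-1/2}$ for all $s$, and at least $\frac13\sqrt{s/n}$ for $n^{1/3}\le s\le n$.*

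*Proof.* (a) By monotonicity in $s$ and a finite grid, it suffices to treat $s/n\to\sigma\in(0,60]$. Let $\beta$ be the contribution to the second moment of a standard normal variable from its two-sided tail of probability $\sigma\delta$. Put $\kappa=\beta/\delta$. For small $\delta$ we have $\kappa\ge2(1-\varepsilon/4)\sigma\log(1/\delta)$, uniformly in $\sigma$.

Let $x_0$ be the first coordinate vector, and split the other columns into $J$ equal groups. Suppose $x_j$ is a unit vector built from the first $j$ groups, with $\|Ax_j\|^2\to\lambda_j$. In the next group, select the $\lfloor(s-1)/J\rfloor$ columns with the largest absolute correlation with $Ax_j$. Let $z$ be the normalized vector of these correlations.

The component of $Az$ along $Ax_j$ has squared norm tending to $a=\kappa/J$. The orthogonal component is independent of $z$ and has squared norm tending to $1$. So the Gram matrix of $Ax_j$ and $Az$ tends to
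$$\begin{pmatrix}\lambda_j&\sqrt{a\lambda_j}\\ \sqrt{a\lambda_j}&1+a\end{pmatrix}.$$
Choose $x_{j+1}\in\operatorname{span}(x_j,z)$ corresponding to the smaller eigenvalue at every step, or to the larger at every step. The characteristic equation is
$$(\lambda_{j+1}-\lambda_j)\,\phi'(\lambda_{j+1})=a,\qquad\lambda_0=1 .$$
The sequence moves monotonically away from $1$, and $(\lambda_{j+1}-\lambda_j)^2\le a\lambda_{j+1}$.

If $\phi(\lambda_J)\le\kappa$, the sequence stays in a compact subset of $(0,\infty)$ independent of $J$. Summing the equations then shows that $\kappa$ is a Riemann sum for $\phi(\lambda_J)$ with mesh $O(J^{-1/2})$. Hence $\liminf_J\phi(\lambda_J)\ge\kappa$. Since $x_J$ is $s$-sparse, (a) follows.

(b) Whp some column has squared norm above $1+n^{-1/2}$ and some column has squared norm below $1-n^{-1/2}$. For the second claim, let $z$ be the normalized vector of correlations of columns $2,\dots,s$ with column $1$. Chi-square concentration gives, simultaneously for $n^{1/3}\le s\le n$,
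$$\tfrac12\|A(x_0\pm z)\|^2=1+\tfrac s{2n}\pm\sqrt{s/n}+o(\sqrt{s/n}).\qquad\square$$

The counterexamples in [8, 10] are multiples of projections $P_h^\perp$. We append one row $w^T$ orthogonal to $h$ and control its effect as follows.

**Lemma 2.5.** *Let $0<b\le1$ and $Q(v)=b\|P_h^\perp v\|^2+\langle w,v\rangle^2$. If $v$ is a unit vector supported on $S$ and $b\mu^2<\|h\|^2$, then*
$$Q(v)\ge b\left(1-\frac{\|(h-\mu w)_S\|^2}{\|h\|^2-b\mu^2}\right).\tag{1}$$
*In particular, $Q(v)\ge\lambda$ whenever $0<\lambda<b$ and*
$$\|h_{S^c}\|^2+\frac{\langle h_S,w_S\rangle^2}{b-\lambda+\|w_S\|^2}>\frac\lambda b\|h\|^2.\tag{2}$$

*Proof.* Write $\langle h,v\rangle=\langle h-\mu w,v\rangle+\mu\langle w,v\rangle$. By Cauchy–Schwarz,
$$\frac{\langle h,v\rangle^2}{\|h\|^2}\le\frac{\langle h-\mu w,v\rangle^2}{\|h\|^2-b\mu^2}+\frac{\langle w,v\rangle^2}b,$$
which gives (1). With $\mu=\langle h_S,w_S\rangle/(b-\lambda+\|w_S\|^2)$, inequality (2) reads
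$$\|(h-\mu w)_S\|^2<(1-\lambda/b)(\|h\|^2-b\mu^2).$$
This forces $b\mu^2<\|h\|^2$, so (1) applies. $\square$

**Lemma 2.6.** *For integers $k\ge1$ and $d\ge200$ there is a matrix $A_0$ with $(21+d)k$ columns that fails strong equivalence at $k$ and satisfies, with $t=s/k$:*

- *$\phi(\lambda_s^+(A_0))\le0.33t$ for all $s$;*
- *$\phi(\lambda_s^-(A_0))\le0.33t$ for $t\le d/10$;*
- *$|\lambda_s^\pm(A_0)-1|\le t$ for $t\le1$.*

*Proof.* Define $h$ and $w$ on three blocks.

| Block size | $k$ | $20k$ | $dk$ |
|---|---|---|---|
| Entry of $h$ | $1$ | $-0.04$ | $-0.2/d$ |
| Entry of $\sqrt k\,w$ | $0.642$ | $0.66$ | $0.57$ |

Let $A_0$ consist of $P_h^\perp$ and the row $w^T$. Since $\langle w,h\rangle=0$, we have $A_0h=0$. The first block carries half of $\|h\|_1$, so strong equivalence fails at $k$. Also $1.032\le\|h\|^2/k\le1.04$.

For the upper constant, a coordinate in the second block shows $\lambda_s^+\ge1$, and
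$$\lambda_s^+\le1+0.4356\min(t,21)+0.3249(t-21)_+ .$$
At $t=21$ the right side is $10.1476$, and $\phi(10.1476)<6.84<0.33\cdot21$. Convexity of $\phi$ handles $t\le21$, and $\phi'\le1$ handles larger $t$.

For the lower constant, apply (1) with $b=1$ and $\mu\sqrt k$ in place of $\mu$, where $0\le\mu\le1/2$:
$$\lambda_s^-\ge1-\frac{(1-0.642\mu)^2\min(t,1)+(0.04+0.66\mu)^2(t-1)_+}{1.032-\mu^2}.$$
The right side is affine in $t$ on each interval below.

| Interval | $\mu$ | Lower bounds at the endpoints | Upper bound on $\phi$ at the right endpoint |
|---|---|---|---|
| $[0,1]$ | $1/2$ | $1,\ 0.41$ | $0.302$ |
| $[1,1.8]$ | $1/2$ | $0.41,\ 0.27$ | $0.580$ |
| $[1.8,3.6]$ | $1/3$ | $0.27,\ 0.138$ | $1.119$ |
| $[3.6,9]$ | $0.15$ | $0.138,\ 0.037$ | $2.334$ |
| $[9,20]$ | $0.03$ | $0.037,\ 0.0012$ | $5.727$ |

The bound $\phi\le0.33t$ holds at every endpoint, and by convexity on all of $[0,20]$.

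Now let $20\le t\le d/10$, and suppose $S$ omits a fraction $q$ of the first block. Then $\langle h_S,w_S\rangle/\sqrt k\ge0.1026-0.642q$. The left side of (2), divided by $k$, is at least
$$q+\frac{(0.1026-0.642q)_+^2}{1+0.44t}\ge\frac{0.0105}{1+0.44t}.$$
So $\lambda_s^-\ge1/(100+44t)$, and $\phi(\lambda_s^-)\le\log(100+44t)-0.99\le0.33t$.

The last assertion follows from the first row of the table and the bound on $\lambda_s^+$. $\square$

*Proof of Theorem 2.1.* For (b), put $k=\lceil n/(6\log(1/\delta))\rceil$ and $d=\lceil60\log(1/\delta)\rceil$. Then $n\le dk/10$, and for small $\delta$ the matrix $A_0$ of Lem. 2.6 has at most $60n\le N$ columns. Let $\tilde A=A_0\oplus I$ have $N$ columns. It fails strong equivalence at $k$. We check that $\tilde A\preceq A$ whp.

- For $s\le k^2/(9n)$, Lem. 2.4(b) shows that $\lambda_s^\pm(A)$ differ from $1$ by at least $s/k$.
- For $k^2/(9n)\le s\le60n$, Lem. 2.4(a) with $\varepsilon=0.01$ gives $\phi(\lambda_s^\pm(A))\ge0.33s/k$.
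- For $s>n$ we have $\lambda_s^-(A)=0$, so no lower bound on $\tilde A$ is needed.
- For $s\ge60n$, $\lambda_s^+(\tilde A)$ is constant while $\lambda_s^+(A)$ is nondecreasing.

Together with Lem. 2.6, these prove (b).

For (a), decrease $\delta_0$ so that Thm. 1.5(a) gives $k_1(A)\ge n/(5.5\log(1/\delta))$ whp for $\delta<\delta_0$. In that range (b) yields $k_{\rm rip}\le\frac{11}{12}k_1$. For $\delta\ge\delta_0$, Lems. 2.2 and 2.3 yield $k_{\rm rip}<\frac{1+\theta_0}2(k_1+1)$, and $k_1\to\infty$. Take $\varepsilon_0=\min\{1/12,(1-\theta_0)/4\}$. $\square$

## 3. CHANGING THE DECODER

One attraction of the RIP is that it is not tied to $\ell^1$-minimization. Some other decoder might therefore admit an ARIP guarantee down to the Donoho–Tanner curve. Its cost must be restricted, since exhaustive search needs only $\lambda_{2k}^->0$.

**Definition 3.1** (Decoder with $q$ products). *The decoder receives $y$ and accesses the measurement matrix through at most $q$ exact, adaptively chosen products with that matrix or its transpose. It may be randomized, and all other computation is free.*

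This covers iterative thresholding, message passing and first-order convex solvers. It also covers CoSaMP and Subspace Pursuit when their least squares steps are solved iteratively.

**Theorem 3.2.** *There are absolute constants $C_*>2e$ and $\delta_1>0$ with the following property. Fix $\delta<\delta_1$ and $\eta>0$. There is $c=c(\delta,\eta)>0$ such that, whp over the Gaussian matrix $A$, for every decoder with $cn$ products there exist*

- *a matrix $\tilde A$ dominated by $A$ at every support size $s\ge\eta n$,*
- *a vector $x\neq0$ with at most $n/(C_*\log(1/\delta))$ nonzero entries, and*
- *data $y$ with $\|y-\tilde Ax\|\le\eta\|x\|$,*

*on which the output satisfies $\|\hat x-x\|>\|x\|/2$ with probability greater than $1/2$.*

The constant $C_*$ does not depend on the noise level $\eta$. By Thm. 1.5(a), $\ell^1$-minimization succeeds on $A$ itself at this sparsity when $\delta$ is small.

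The proof hides a null vector inside a random subspace. Let $k$ be even and $d\ge m\ge200$. Split $M=(m+d+2)k/2$ coordinates into classes $C_1$ and $C_2$, of sizes $(m+1)k/2$ and $(d+1)k/2$. Let $T$ consist of $k/2$ uniformly chosen coordinates from each class. Put
$$h=1\text{ on }T,\qquad h=-\tfrac1m\text{ on }C_1\setminus T,\qquad h=-\tfrac1d\text{ on }C_2\setminus T .$$
Let $D$ be diagonal, equal to $m^{-1/2}$ on $C_1$ and $d^{-1/2}$ on $C_2$. Then $\|D\|_F=\|h\|$ and $\|D^{-1}h\|^2=M$. Finally, set
$$\tau=\frac1e-\frac1{10m},\qquad w=\sqrt{\tau/k}\,\mathbf 1,\qquad\zeta(t)=\min\{0.9,\ 20(t/m)^{3/4}\}.$$
Note that $\langle w,h\rangle=0$. The function $\zeta$ is the loss that the random subspace will cause.

**Lemma 3.3.** *If $m$ is a large enough absolute constant, then every unit $tk$-sparse $v$ with $0<t\le d/100$ satisfies*
$$(1-\zeta(t))\|P_h^\perp v\|^2+\langle w,v\rangle^2\ge\lambda,\qquad\text{where }\lambda<1\text{ and }\phi(\lambda)=\tau t .$$

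*Proof.* Write $\lambda=e^{-\xi}$, so that $1-\lambda+\tau t=\xi$. Let $S$ be a set of size $tk$ containing the support of $v$. Put $p=|S\cap T|/k$ and $\sigma=k^{-1}\sum_{j\in S}h_j$. Write $\|h\|^2/k=1+a$, where $\frac1{2m}\le a\le\frac1m$. By (2), it suffices to show that $\lambda<1-\zeta$ and
$$\Psi:=\frac{\|h_{S^c}\|^2}k+\frac{\tau\sigma^2}{\xi-\zeta}-\frac{e^{-\xi}(1+a)}{1-\zeta}>0 .$$

*Small $t$.* As $t\to0$ we have $1-\lambda\sim\sqrt{2\tau t}$ and $\zeta\le20t^{3/4}$. So $\lambda<(1-\zeta)(1-t)$ for $t$ below an absolute constant $t_0$. Since $\|h_{S^c}\|^2\ge(1-t)\|h\|^2$, we get $\Psi>0$.

*Large $t$.* We have $\sigma\ge p-0.51$. Distinguishing $p\le0.9$ from $p>0.9$ gives
$$\Psi\ge\min\{0.1,\ \tau/(9\xi)\}-20e^{-\xi}.$$
For $t$ above an absolute constant $t_1$, this is positive and $\lambda<0.1$.

*The range $t_0\le t\le t_1$.* Here $\xi$ lies in a fixed compact subset of $(0,\infty)$ and $\zeta=O(m^{-3/4})$, so $\lambda<1-\zeta$ for large $m$. Put
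$$\Delta=1-p+|\xi-1|,\qquad\Psi_0=1-p+\frac{p^2}{e\xi}-e^{-\xi}.$$
For $\xi\le3/4$, minimizing over $p$ gives $\Psi_0\ge1-e\xi/4-e^{-\xi}$. This concave function vanishes at $0$ and is positive at $3/4$. For $\xi\ge3/4$,
$$\Psi_0\ge(1-p)\Big(1-\frac8{3e}\Big)+\frac{e^{-\xi}}\xi\,(e^{\xi-1}-\xi).$$
Thus $\Psi_0\ge c_0\Delta^2$ for an absolute $c_0>0$.

Next, $\|h_{S^c}\|^2/k\ge1-p+a-t/m^2$ and $\sigma^2\ge p^2-2(t-p)/m$, where $t-p=O(\Delta+1/m)$. With $\epsilon=\zeta+1/m$, expansion gives
$$\Psi\ge\Psi_0+a(1-e^{-\xi})-\frac{p^2}{10m\xi}+\zeta\Big(\frac{p^2}{e\xi^2}-e^{-\xi}\Big)-O(\epsilon\Delta+\epsilon^2).$$
The coefficient of $\zeta$ vanishes at $p=\xi=1$, and $\frac12(1-e^{-1})-\frac1{10}>\frac15$. Therefore
$$\Psi\ge c_0\Delta^2+\frac1{5m}-O(\epsilon\Delta+\epsilon^2)\ge\frac1{5m}-O(m^{-3/2})>0.\qquad\square$$

**Lemma 3.4.** *Fix $m,d,\eta$, and let $\gamma>0$ be small enough. Let $\mathcal K\subset\mathbb R^M$ be a uniformly random subspace of dimension $\lceil\gamma M\rceil$, independent of $T$. Whp, for all $\eta\le t\le d/100$ and all $tk$-sparse $v$,*
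$$\operatorname{dist}(v,\ \mathbb Rh+D\mathcal K)^2\ge(1-\zeta(t))\|P_h^\perp v\|^2 .$$

*Proof.* Let $p_t(z)$ be the largest norm of the projection of $z$ onto $\mathbb R^S+\mathbb Rh$, over $|S|\le tk$. It suffices to show that $p_t(z)^2\le\zeta(t)\|z\|^2$ on $D\mathcal K$. Indeed, every $v-\alpha h$ then has squared distance at least $(1-\zeta)\|v-\alpha h\|^2$ from $D\mathcal K$.

First take $z=Dg/\|h\|$ with $g$ standard Gaussian. The eighth moment of a standard normal variable is $105$, so Hölder's inequality gives, whp and for all $S$,
$$\|z_S\|^2\le3.3\Big(\frac{|S|}{mk}\Big)^{3/4},\qquad\|z_{S\cap C_2}\|^2\le3.3\Big(\frac{|S|}{dk}\Big)^{3/4}.$$
Moreover $\|z_{C_1}\|^2\le0.51$, and $\langle z,f\rangle=o(\|f\|)$ for each $f\in\{h,\mathbf 1_{C_1},\mathbf 1_{C_2}\}$.

If $\|f_S\|^2\le\|f\|^2/2$, the squared projection of $z$ onto $\mathbb R^S+\mathbb Rf$ is
$$\|z_S\|^2+\frac{\langle z,f_{S^c}\rangle^2}{\|f_{S^c}\|^2}\le2\|z_S\|^2+o(1).$$
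We apply this in three ways, omitting $o(1)$ terms.

- For $t\le1/2$, take $f=h$. This gives $p_t^2\le6.6(t/m)^{3/4}$.
- For $1/2\le t\le m/12$, enlarge $S$ to $S\cup T$ and take $f=\mathbf 1_{C_i}$ within each class. This gives $p_t^2\le16(t/m)^{3/4}$.
- For any $t\le d/100$, do this within $C_2$ only and keep all of $C_1$. This gives $p_t^2\le0.51+6.6(0.015)^{3/4}<0.8$.

Hence $p_t(z)^2\le0.9\,\zeta(t)+o(1)$.

Write $\mathcal K$ as the range of a standard Gaussian matrix $Y$ with $j=\lceil\gamma M\rceil$ columns. For any seminorm $p\le\|\cdot\|$, the Chevet–Gordon inequalities [18] state that
$$\mathbb E\max_{\|\alpha\|=1}p(Y\alpha)\le\mathbb Ep(g)+\sqrt j,\qquad\mathbb E\min_{\|\alpha\|=1}p(Y\alpha)\ge\mathbb Ep(g)-\sqrt j .$$
Apply the first to $p_t(D\,\cdot)$ and the second to $\|D\cdot\|$. Gaussian concentration permits a union bound over the support sizes. Since $\sqrt j/\|h\|$ is as small as we wish and $\zeta(t)\ge\zeta(\eta)>0$, the claim follows. $\square$

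Planting a null vector through a negatively spiked Wishart matrix is an idea of Bandeira, Kunisky and Wein [2], applied to RIP certification in [11]. The next proof also draws on the likelihood ratio approach to query complexity of Simchowitz, El Alaoui and Recht [20].

**Lemma 3.5.** *Fix $\gamma,\epsilon,\omega\in(0,1)$ and $K\ge1$. Let $u\in\mathbb R^M$ be a random unit vector such that an independent copy $u'$ satisfies*
$$\mathbb P(\langle u,u'\rangle\ge r)\le(M+1)^4\exp\Big(-\frac{Mr^2}{2(1+Kr)}\Big)\qquad(r\ge0).\tag{3}$$
*Given $u$, let $B$ have $\ell=\lfloor(1-\gamma)M\rfloor$ independent rows with law $\mathcal N(0,I-(1-\epsilon^2)uu^T)$. There is $c>0$ such that, for large $M$, any algorithm using $cM$ products with $B$ and $B^T$ outputs a unit vector $z$ with $\langle z,u\rangle^2>\omega$ with probability at most $e^{-cM}$.*

*Proof.* We may fix the algorithm's random bits and decrease $\omega$. Treat the output as a final query $Bz$. After each query $Bz$, also reveal $B^T(Bz)$ in the same round.

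After $j\le q$ rounds, let $Z_j$ and $V_j$ be the spans of the vectors multiplied by $B$ and by $B^T$, and let $\mathcal F_j$ be the transcript. Then $BZ_j\subset V_j$, and $Z_{j+1}$ is determined by $\mathcal F_j$.

*Likelihood ratios.* Let $\mathbb Q$ be the law under which $B$ is standard Gaussian. Fix $j$ and drop it from the notation. Each query reveals linear functionals of $B$ chosen from the past. By induction, given $\mathcal F$ under $\mathbb Q$,
$$B=P_VB+P_V^\perp\tilde BP_Z^\perp,$$
where $P_VB$ is known and $\tilde B$ is an independent standard Gaussian matrix.

Put $\kappa=\epsilon^{-2}-1$ and $v=\dim V$. For a fixed matrix $X$, consider the density $\det(I+\kappa X^TX)^{\ell/2}e^{-\kappa\|BX\|_F^2/2}$ with respect to $\mathbb Q$. Its conditional expectation given $\mathcal F$ is
$$\Lambda_X=\det(I+\kappa X^TX)^{\ell/2}\;e^{-\kappa\|P_VBX\|_F^2/2}\;\det(I+\kappa X^TP_Z^\perp X)^{-(\ell-v)/2}.$$
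Thus $\mathbb E_{\mathbb Q}\Lambda_X=1$, and $\Lambda_u$ is the likelihood ratio of the transcript given $u$.

Let $r=\langle u,u'\rangle\ge0$ and $\beta=1-\epsilon^2$. The exponential factors cancel in the ratio
$$\frac{\Lambda_u\Lambda_{u'}}{\Lambda_{[u,u']}}=\frac{(1-\tilde r^2)^{(\ell-v)/2}}{(1-\beta^2r^2)^{\ell/2}},\qquad\tilde r=\frac{\kappa\langle P_Z^\perp u,P_Z^\perp u'\rangle}{\sqrt{(1+\kappa\|P_Z^\perp u\|^2)(1+\kappa\|P_Z^\perp u'\|^2)}}.$$
If $\|P_Zu\|^2$ and $\|P_Zu'\|^2$ are at most $\omega$, then $|\tilde r|\ge\beta(r-\omega)_+$. Using $1-\beta^2r^2\ge\epsilon^2$, the ratio is then at most
$$F(r):=\min\{(1-r^2)^{-\ell/2},\ \epsilon^{-q}e^{\ell\omega/\epsilon^2}\}.$$

Choose $r_0\in(0,1)$ so that, on $[0,r_0]$,
$$-\frac{1-\gamma}2\log(1-r^2)\le\frac{r^2}{2(1+Kr)}-\frac\gamma4r^2 .$$
Decrease $\omega$ so that $\omega/\epsilon^2\le r_0^2/(4+4K)$. Apply (3) with the first bound in $F$ on $[\omega/8,r_0]$, divided into intervals of length $1/M$, and with the second bound for $r>r_0$. For some $c_1>0$,
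$$\mathbb E\,[F(r);\ r\ge\omega/8]\le\epsilon^{-q}e^{-c_1M}.\tag{4}$$

*The first round with large overlap.* Let $\pi$ be the law of $u$. Define the random measure
$$\nu(du)=\Lambda_u\,\mathbf 1\{\|P_{Z_j}u\|^2\le\omega<\|P_{Z_{j+1}}u\|^2\}\,\pi(du),$$
and let $H$ be its total mass. The probability that $\|P_Zu\|^2$ first exceeds $\omega$ in round $j+1$ is $\mathbb E_{\mathbb Q}H$.

Take a $\frac12$-net of the unit sphere of $Z_{j+1}$ with at most $5^q$ points. For some net point $z$, the set $\{\langle u,z\rangle\ge\sqrt\omega/2\}$ has $\nu$-mass at least $5^{-q}H$. Two independent samples from the normalized restriction of $\nu$ to this set have expected inner product at least $\omega/4$. Their inner product is therefore at least $\omega/8$ with probability at least $\omega/8$. Hence
$$H^2\le\frac8\omega\,25^q\,(\nu\otimes\nu)(r\ge\omega/8).$$
Taking expectations and using (4),
$$\mathbb E_{\mathbb Q}H^2\le\frac8\omega\,(25/\epsilon)^qe^{-c_1M}.$$
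Apply Cauchy–Schwarz and sum over $j<q$. This proves the lemma when $q/M$ is small enough. $\square$

*Proof of Theorem 3.2.* Fix $m$ as in Lem. 3.3, and choose $\tau'$ and $C_*$ with $\tau<\tau'<2/C_*<1/e$. Let $k$ be the largest even integer not exceeding $n/(C_*\log(1/\delta))$, and put $d=\lceil101C_*\log(1/\delta)\rceil$. For small $\delta$ we have $d\ge m$, $n\le dk/100$ and $M\le60n\le N$. By Lem. 2.4, whp
$$\phi(\lambda_s^\pm(A))\ge\tau's/k\qquad(\eta n\le s\le60n).\tag{5}$$
Fix such an $A$.

*The planted vector.* Let $u=D^{-1}h/\sqrt M$. Suppose for a moment that coordinates join $T$ independently, with probability $1/(m+1)$ in $C_1$ and $1/(d+1)$ in $C_2$. The products $Mu_iu_i'$ are then independent, with mean $0$, variance $1$ and modulus at most $d$. Our law for $(u,u')$ is obtained by conditioning four binomial variables to equal their modes, an event of probability at least $(M+1)^{-4}$. Bernstein's inequality gives (3) with $K=d$.

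*The ideal matrix.* Take $\gamma$ from Lem. 3.4, and let $W$ be an independent standard Gaussian $\ell\times M$ matrix with $\ell=\lfloor(1-\gamma)M\rfloor$. Put
$$B_\epsilon=W(I-(1-\epsilon)uu^T),\qquad G_\epsilon=M^{-1}D^{-1}B_\epsilon^TB_\epsilon D^{-1}.$$
For $\epsilon>0$, $B_\epsilon$ has the law in Lem. 3.5. Also
$$h\in\ker G_0\subset\mathbb Rh+D\ker W .$$
Let $A_0$ consist of the row $w^T$ and the projection $\Pi$ onto $(\ker G_0)^\perp$. Then $A_0h=0$ and $\lambda_s^+(A_0)\le1+\tau s/k$. Note that $\phi(1+\tau t)<\tau t$. By Lems. 3.3 and 3.4, whp $\lambda_s^-(A_0)$ is at least the root below $1$ of $\phi(\lambda)=\tau s/k$, for all $\eta n\le s\le n$.

Compare these bounds with (5). Since $\tau<\tau'$ and $s/k$ ranges over a compact subset of $(0,\infty)$, there is $\gamma'\in(0,\eta)$ with the following property. If $\|A'-A_0\|\le\gamma'$, then $A'\oplus I$ is dominated by $A$ at every $s\ge\eta n$. Support sizes above $n$ and above $60n$ are handled as in Thm. 2.1.

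*The actual matrix.* The matrix $B_0$ is standard Gaussian on $u^\perp$, with aspect ratio bounded away from one. So whp the nonzero eigenvalues of $G_0$ lie in a fixed compact subset of $(0,\infty)$. Choose a fixed polynomial $P$ with $P(0)=0$ and $|P-1|\le\gamma'/2$ on that set.

Whp $\|G_\epsilon-G_0\|=O(\epsilon)$, so a small fixed $\epsilon>0$ gives $\|P(G_\epsilon)-\Pi\|\le\gamma'$. Let $A'$ consist of $w^T$ and $P(G_\epsilon)$, and put $\tilde A=A'\oplus I$. Each product with $\tilde A$ or $\tilde A^T$ can be computed with $2\deg P$ products with $B_\epsilon$ and $B_\epsilon^T$.

*The data.* Let $\bar x$ equal $1/m$ on $C_1$ and $1/d$ on $C_2$, and extend all vectors by zero. Put $x=h+\bar x$ and $y=\tilde A\bar x$. Then $x$ is supported on $T$, and $y$ can be computed without knowing $T$. Since $h\perp\bar x$,
$$\|y-\tilde Ax\|=\|A'h\|\le\gamma'\|h\|\le\eta\|x\| .$$

Suppose the decoder returns $\hat x$ with $\|\hat x-x\|\le\|x\|/2$. Since $\|x\|\le1.1\|h\|$, the restriction $\hat h$ of $\hat x-\bar x$ to the first $M$ coordinates satisfies $\langle\hat h,h\rangle\ge0.8\|\hat h\|\|h\|$. The unit vector $z=D\hat h/\|D\hat h\|$ then has $\langle z,u\rangle\ge0.8\sqrt{m/d}$.

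By Lem. 3.5, this has probability tending to zero if the decoder uses at most $cn$ products and $c$ is small enough. The instance is admissible whp. Hence the decoder fails with probability greater than $1/2$ on some admissible instance. $\square$

*Remark 3.6.* The simulation above runs in polynomial time. A polynomial-time decoder for these instances would therefore locate a negative Wishart spike below the spectral threshold. Evidence that the corresponding detection problem is hard is given in [2], but we prove no lower bound on running time.

The constant $2e$ *is* attainable from ARIP constants if time exponential in $k$ is allowed. The decoder below is a variant of multipath matching pursuit [19].

**Proposition 3.7.** *Fix $C>2e$ and $\eta>0$. For small enough $\delta$ and $k=\lfloor n/(C\log(1/\delta))\rfloor$, there is an ARIP condition, satisfied whp by Gaussian matrices, under which a decoder achieves*
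$$\|\hat x-x\|\le\eta\|x\|+O(\|y-Ax\|)$$
*for all $k$-sparse $x$ in time $e^{O(k)}\operatorname{poly}(n,N)$. The implied constants depend only on $C$ and $\eta$.*

*Proof.* We have $\phi(1/e)=1/e>2/C$. The larger root of $\phi(\lambda)=2t/C$ is asymptotic to $2t/C$ as $t\to\infty$. By Thm. 1.5(b), there are therefore an integer $t$ and positive constants $a,a',b$, depending only on $C$, such that whp
$$\lambda_k^-\ge a,\qquad\lambda_{2k}^-\ge a',\qquad\lambda_{tk}^+\le b,\qquad\text{with }a>b/t .$$
This is the condition. Put $\gamma=\sqrt{a/b}-t^{-1/2}>0$ and $\Delta=\|y-Ax\|$.

Grow a tree from the root $0$. At a node $z$, let $r=y-Az$ and let $S$ index the $tk$ largest moduli in $A^Tr$. For each subset of $S$ of size at most $k$, take a $\gamma\|r\|/(8\sqrt b)$-net of the ball of radius $2\|r\|/\sqrt a$ on those coordinates. The children of $z$ are the sums $z+z'$ over all net points $z'$. There are $e^{O(k)}$ of them.

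Suppose $z$ is supported in $\operatorname{supp}x$, and put $f=x-z$. Outside $S$, the entries of $A^Tr$ have modulus at most $\sqrt{b/(tk)}\|r\|$. Expanding $\|r\|^2=\langle r,Af_S+Af_{S^c}+y-Ax\rangle$ gives
$$\sqrt a\|f\|-\Delta\le\|r\|\le\sqrt b\|f_S\|+\sqrt{b/t}\,\|f\|+\Delta .$$
If $\Delta\le\gamma\sqrt b\|f\|/4$, then $\|f_S\|\ge\gamma\|f\|/2$ and some net point on $S\cap\operatorname{supp}x$ lies within $\gamma\|f\|/4$ of $f_S$. The corresponding child is supported in $\operatorname{supp}x$ and has squared error at most $(1-\gamma^2/8)\|f\|^2$.

So a tree of bounded depth contains a $k$-sparse node $z$ with $\|x-z\|\le\eta\sqrt{a'/b}\,\|x\|+O(\Delta)$. Return the $k$-sparse node $\hat x$ with the smallest residual. Then $\sqrt{a'}\|\hat x-x\|\le\sqrt b\|x-z\|+2\Delta$. $\square$

We close with the constants of proportionality in $n=Ck\log(1/\delta)$ for small $\delta$. At $C=10$, Thm. 1.5(b) gives $\lambda_{3k}^->0.262$ and $\lambda_{3k}^+<2.53$ whp. After rescaling, the symmetric constant is below $0.813<\sqrt{2/3}$, so the condition of Cai and Zhang [8] applies. With Thm. 2.1(b), the best constant that any ARIP condition can give for $\ell^1$-minimization lies between $6$ and $10$, while the polytope analysis gives $2e\approx5.44$. The exact value remains open. We have not computed $\varepsilon_0$ or $C_*$, and the margins that our proofs give for them are small.
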